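# Sharp Limits on the Gain of Randomly Rotated Stiefel Steering over Independent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

STARS (Zhu et al., 2026) diversifies $N$ concurrent generations of a language model by adding orthogonal steering vectors to their activations. We determine how much such coordination can gain over independent noise with the same one-path law. In our model, the paths receive at each token a fresh uniform rotation of $N$ fixed unit vectors in $\mathbb R^n$. The network and the generation length are arbitrary.

If all inner products are nonpositive, pass@$N$ exceeds that of a Gaussian linear threshold with the same success rate by at most $N(N-1)/(2\pi(n-1))$. If they all equal $-\beta/(N-1)$, which ranges from an orthonormal frame ($\beta=0$) to a simplex ($\beta=1$), the largest possible gain in pass@$N$ is
$$\Big(\frac4{e^2}+o(1)\Big)\Big(\frac{\beta\log N}{N}+\frac{\log^2N}{n}\Big)$$
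as $N\to\infty$, uniformly over $n\ge N$. For STARS itself, run at every token with a uniformly random basis in its initialization, the same formula gives the largest possible reduction in the probability that all paths coincide. An example shows that the pass@$N$ bound does not extend to STARS after the paths separate.

## 1 Introduction

Best-of-$N$ decoding helps only when the candidates differ. STARS encourages them to differ by adding a matrix $V$ to the matrix $H\in\mathbb R^{d\times N}$ of their activations, where $V$ approximately solves
$$\min_{V^\top V=\alpha I}\ -\log\det\big((H+V)^\top(H+V)\big).\tag{1}$$
Zhu et al. (2026) report large improvements over temperature sampling.

This intervention has two effects. It perturbs each path, which independent noise can also do. It also coordinates the perturbations, which is the purpose of the Stiefel constraint. We ask how much the second effect can be worth, and how much a better solver for (1) could add.

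Direct comparisons give no answer. An orthonormal frame and a tuple of independent directions have mutually singular laws. Greedy decoding is discontinuous, and a small error per token could accumulate over a long generation. Our bounds use only the fact that each path sees its own steering vectors.

**Contributions.**

- In Section 4, we show that linear thresholds are extremal, up to an explicit $O(N^2/n)$ error, for uniformly rotated configurations with nonpositive inner products.
- In Section 5, we find the largest gain, with its sharp constant as $N\to\infty$, when the inner products are at most $\beta/(N-1)$ in absolute value. This includes a full orthonormal basis, $N=n$.
- In Section 6, we transfer both results to the collapse probability of STARS with a uniformly random initialization. Replacing its one-step update by a uniformly random exact solution of (1) asymptotically at most doubles the largest possible reduction.

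**Notations.** We write $\Phi$ and $\phi$ for the standard normal distribution function and density. Spheres and $SO(n)$ carry their uniform probability measures. The letter $A$ and the symbol $O(\cdot)$ denote absolute constants, and $A$ may change between occurrences.

## 2 Related Works

**Coordinated Perturbations.** STARS and its predecessor SPREAD (Khanh et al., 2025) have convergence guarantees for their activation-space objectives, but no guarantees on the outputs. Orthogonal and simplex couplings reduce the variance of random features (Yu et al., 2016; Reid et al., 2023). Jia et al. (2026) use equicorrelated Gaussian noise to diversify diffusion samples. We bound an $N$-path success probability over all decoders.

**Frames and Measurable Sets.** The closest predecessor of Theorem 2 is Klartag and Regev (2011, Theorem 5.2). They show that two orthogonal directions hit sets of measures $p,p'$ as independent directions would, up to a relative error $O(\log(2/p)\log(2/p')/n)$ when this quantity is small. We follow their use of spherical harmonics and hypercontractivity for the pair terms.

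Goldstein et al. (2014) prove a law of large numbers for a random basis, and Zakharov (2023) shows that sufficiently dense sets contain a basis. The preprint arXiv:2612.25490 gives reverse-hypercontractive bounds for fixed configurations. We need a sharp estimate that is uniform in the number of vectors and tokens. Our main tool for this is the Brascamp–Lieb inequality of Barthe et al. (2011).

**Gaussian Noise Stability.** Half-spaces are extremal for two correlated Gaussian vectors (Borell, 1985) and for several nonnegatively correlated ones (Isaksson and Mossel, 2012; Neeman, 2014). Theorem 1 uses the semigroup method of Mossel and Neeman (2015) and the Hessian computation of Neeman (2014), with the signs reversed. Frames produce an additional term, which we bound independently of the number of tokens.

## 3 Rotated-Frame Steering Framework

### 3.1 Gain over Independent Noise

Let $2\le N\le n$ and $n\ge3$. Fix unit vectors $b_1,\dots,b_N\in\mathbb R^n$ with Gram matrix $R$. At tokens $t=1,\dots,T$, draw independent uniform rotations $U_t\in SO(n)$. Path $i$ receives $x_{t,i}=U_tb_i$, so that
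$$X_i=(x_{1,i},\dots,x_{T,i})$$
is uniform on $\Omega=(S^{n-1})^T$.

A *decoder* is a measurable function $f:\Omega\to[0,1]$ giving the probability that a path fails, given its directions. It absorbs the network, steering magnitude, cache, temperature and verifier. Paths sample independently given their directions, so
$$\text{pass@}N=1-\mathbb E\prod_{i=1}^Nf(X_i).$$
Let $p=1-\mathbb Ef$ be the one-path success rate. The *gain* over independent uniform directions is
$$\Delta(f)=(1-p)^N-\mathbb E\prod_{i=1}^Nf(X_i).$$
A uniform bound on $\Delta$ also bounds the gain in expected line coverage, by averaging over lines. A *linear threshold* is a decoder that succeeds exactly when the first coordinate of its first direction exceeds a fixed level.

### 3.2 STARS at a Common Prefix

STARS sets $\alpha=C\|H\|_2^2$ for a constant $C>0$. Its initialization $V_0$ consists of $N$ vectors from an orthonormal basis of $\operatorname{range}(H)^\perp$, scaled by $\sqrt\alpha$. The algorithm does not specify this basis. **We assume throughout that it is drawn uniformly, afresh at each token.** With $\sigma_j$ the singular values of $H$, the one-step update is
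$$V=\sqrt\alpha\,(V_0+\eta H)(\alpha I+\eta^2H^\top H)^{-1/2},\qquad \eta=\frac{\sum_jr_j}{2\sum_jr_j^2},\qquad r_j=\frac{\sigma_j^2}{\sigma_j^2+\alpha}.\tag2$$

**Proposition 1 (Geometry at a common prefix).** *Let $H=h\mathbf 1^\top$ with $h\ne0$ and $d\ge N+2$. The initialization, the update (2), and a uniformly random minimizer of (1) all have columns*
$$v_i=\sqrt\alpha\Big(\frac{\sin\theta}{\sqrt N}\frac h{\|h\|}+\sqrt{1-\frac{\sin^2\theta}N}\;x_i\Big),\tag3$$
*with $\theta=0$, $\theta=\arctan\frac{1+C}{2\sqrt C}$ and $\theta=\pi/2$, respectively. The $x_i$ form a uniformly rotated configuration in $h^\perp\cong\mathbb R^{d-1}$ with*
$$R_{ij}=-\frac\beta{N-1}\quad(i\ne j),\qquad\beta=\frac{(N-1)\sin^2\theta}{N-\sin^2\theta}.$$

Thus, within $h^\perp$, optimizing (1) moves from an orthonormal frame to a regular simplex. The one-step update always has $\sin^2\theta\ge1/2$.

## 4 Extremal Decoders for a Fixed Number of Paths

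**Theorem 1 (Gaussian comparison).** *Suppose $R_{ij}\le0$ for $i\ne j$, and let $Z\sim\mathcal N(0,R)$. For every $T$ and every decoder with success rate $p$,*
$$\text{pass@}N\le\mathbb P\Big(\max_iZ_i>\Phi^{-1}(1-p)\Big)+\frac{N(N-1)}{2\pi(n-1)}.$$
*For fixed $N,R,p$, the pass@$N$ of a linear threshold converges to the Gaussian probability as $n\to\infty$.*

For fixed $N$ and such an $R$, it follows that
$$\lim_{n\to\infty}\ \sup_{T,f}\Delta(f)=\max_z\Big[\Phi(z)^N-\mathbb P\big(\max_iZ_i\le z\big)\Big].$$
In high dimension, no network benefits more from the coupling over a whole generation than a linear threshold does at one token.

## 5 Sharp Gain for Many Paths

The error in Theorem 1 is too large to resolve the gain of an orthonormal frame, and it is vacuous when $N\gg\sqrt n$. We now assume
$$|R_{ij}|\le\frac\beta{N-1}\quad(i\ne j),\qquad0\le\beta\le1,\tag4$$
and set $\varepsilon=\beta/(N-1)+1/n$.

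Expand the success function $q=1-f$ as $\sum_kq_k$, where $k=(k_1,\dots,k_T)$ and $q_k$ is a spherical harmonic of degree $k_t$ in token $t$. For $j=1,2$, let $W_j$ be the sum of $\|q_k\|_2^2$ over those $k$ with a single nonzero entry, equal to $j$. Let $\bar R$ be the mean off-diagonal entry of $R$.

**Proposition 2 (Pair expansion).** *Assume (4), and let $N$ exceed an absolute constant. For all $n\ge N$, all $T$ and all decoders,*
$$\Delta(f)=\binom N2(1-p)^{N-2}\Big(-\bar R\,W_1+\frac{W_2}n\Big)+O\big(\varepsilon^{3/2}\log^{11}(1/\varepsilon)\big).\tag5$$

The difficulty is to control interactions among three or more paths. To treat $s$ paths, we reserve a separate subspace of dimension about $n/s$ for each. The paths can then be resampled independently within these subspaces without changing their Gram matrix. This shrinks each of the $s$ centered factors in $L^2$, and the Brascamp–Lieb inequality lets us multiply the savings.

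**Theorem 2 (Sharp gain).** *Assume (4), and put*
$$M=\frac{\beta\log N}N+\frac{\log^2N}n.$$
*Every decoder satisfies $|\Delta(f)|\le(4e^{-2}+o(1))M$. If $R_{ij}=-\beta/(N-1)$ for all $i\ne j$, the linear threshold with $p=2/N$ has $\Delta(f)=(4e^{-2}+o(1))M$. The $o(1)$ terms vanish as $N\to\infty$, uniformly in $n\ge N$, $T$, $\beta$, $R$ and $f$.*

Taking $R=I$ and $N=n$ shows that a random orthonormal basis misses any set of measure $\lambda/n$ with probability $e^{-\lambda}+O(\log^2n/n)$.

Theorem 2 is asymptotic and gives no numerical guarantee at small $N$. For orthonormal frames, the same method gives an explicit bound.

**Proposition 3 (Explicit bound for orthonormal frames).** *If $R=I$ and $n\ge100N$, then $|\Delta(f)|\le N/n$ for every $T$ and every decoder.*

At $N=20$ and dimension $2048$, a size used by Zhu et al., orthogonalizing random directions therefore changes pass@$N$ by less than one percentage point.

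## 6 Mode Collapse under STARS

### 6.1 Steering at Every Token

STARS is adaptive because $V$ depends on $H$. However, it steers a single layer, so the activation before steering depends only on the preceding tokens. As long as all paths agree, Proposition 1 applies.

Assume a finite vocabulary, nonzero activations and $d\ge N+2$. Each path draws its next token independently, from an arbitrary law depending on its own tokens and steering vectors. Finished outputs are padded to length $T$.

We compare STARS with an *independent control*. In the control, each path applies (3) with its own activation $h$, with $\alpha=CN\|h\|^2$, and with a fresh uniform direction in $h^\perp$. Let $a_y$ be the probability that a control path outputs the string $y$.

**Theorem 3 (Collapse probability).** *Consider any steering rule that acts as (3), with fixed $\theta$ and a fresh rotation, whenever all prefixes agree.*

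*(i) Let $Z\sim\mathcal N(0,R)$, with $R$ as in Proposition 1. For all $N\ge2$, $T$ and $y$,*
$$\mathbb P(\text{all paths output }y)\ge\mathbb P\big(\max_iZ_i\le\Phi^{-1}(a_y)\big)-\frac{N(N-1)}{2\pi(d-2)}.$$

*(ii) If $\theta\in[\pi/4,\pi/2]$, then as $N\to\infty$, uniformly in all other parameters,*
$$\Big|\sum_ya_y^N-\mathbb P(\text{all paths agree})\Big|\le\Big(\frac4{e^2}+o(1)\Big)\Big(\frac{\sin^2\theta\,\log N}N+\frac{\log^2N}d\Big).$$
*A model with two output tokens and a linear readout attains this reduction.*

Part (ii) covers the one-step update for every $C$, as well as the exact minimizer. Passing from the first to the second multiplies the largest possible reduction by at most $2+o(1)$.

The control perturbation has norm $\sqrt{CN}\,\|h\|$, which exceeds $3\|h\|$ at $C=0.5$ and $N=20$. Our bounds are therefore consistent with large improvements over unsteered sampling.

### 6.2 Limits of the Bounds

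**Example 1 (Adaptivity after separation).** Let $d\ge N^4$. Each path first emits a uniform label in $\{1,\dots,d\}$, and its next activation is the corresponding coordinate vector. The labels are distinct with probability at least $1-N^2/(2d)$. In that case $H^\top H=I$, and (2) is a combination of $V_0$ and $H$ with positive coefficients. Almost surely, $h_i+v_i$ vanishes exactly at the labels of the other paths.

Let a path succeed if no vanishing coordinate precedes its own label. With distinct labels, exactly one path succeeds. Hence pass@$N\to1$, while $p\le1/N+1/(2N^2)$. Independent paths with this success rate achieve at most $1-1/e+o(1)$. Thus Theorem 2 cannot hold for the pass@$N$ of fully adaptive STARS.

**Example 2 (Unrestricted Gram matrices).** Let $T=1$ and $b_i=(\cos\frac{\pi i}N,\sin\frac{\pi i}N,0,\dots,0)$. Let path $i$ succeed if $|\sqrt n\,(Ub_i)_1|\le\sqrt{\pi/2}/N$. As $n\ge N\to\infty$, we have $Np\to1$.

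Write $\sqrt n\,(Ub_i)_1=\varrho\cos(\pi i/N-\omega)$. The angle $\omega$ is uniform and independent of $\varrho$, whose limiting density is $\varrho e^{-\varrho^2/2}$. Given $\varrho$, the probability of some success tends to $\min(1,\sqrt{2/\pi}/\varrho)$. Therefore
$$\text{pass@}N\to1-e^{-1/\pi}+2\Phi\big(-\sqrt{2/\pi}\big)\approx0.70>1-1/e.$$
Some restriction on $R$ is thus necessary for a vanishing gain.

## 7 Conclusion

We determined the largest advantage of uniformly rotated orthogonal and simplex steering over independent noise, for arbitrary decoders and generation lengths. With a uniform initialization and many paths, STARS avoids total collapse only slightly better than matched independent noise can. Its interaction between already separated paths can be much more powerful, and our bounds do not cover it. Comparing STARS experimentally with the control of Section 6 would measure how much coordination contributes in trained models.

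## A Proofs of Main Results

**Proof of Proposition 1.** Put $w=\mathbf 1/\sqrt N$, $\hat h=h/\|h\|$ and $\sigma=\sqrt N\|h\|$, so that $H=\sigma\hat hw^\top$ and $\alpha=C\sigma^2$. Define
$$V_\theta=\sqrt\alpha\sin\theta\,\hat hw^\top+V_0\big(I-(1-\cos\theta)ww^\top\big).$$
The component of $V_\theta$ in $h^\perp$ has a rotation-invariant law and Gram matrix $\alpha(I-\sin^2\theta\,ww^\top)$. This gives (3) and the formula for $R$.

In (2), we have $\eta=(1+C)/2$. Applying (2) to $w$ and to $w^\perp$ shows that it equals $V_\theta$ with $\tan\theta=\eta\sigma/\sqrt\alpha=(1+C)/(2\sqrt C)$.

Finally, extend $w$ to an orthonormal basis of $\mathbb R^N$. Hadamard's inequality in this basis bounds the determinant in (1) by $(\sigma+\sqrt\alpha)^2\alpha^{N-1}$, with equality exactly when $Vw=\sqrt\alpha\,\hat h$. The matrix $V_{\pi/2}$ is uniform among these minimizers. ∎

**Proof of Theorem 1.** Both sides are continuous under $L^1$ convergence of $f$. We may therefore assume that $f$ is smooth, with values in a compact subset of $(0,1)$.

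*The Gaussian function.* Fix $\kappa\in(0,1)$ and put $\Sigma=(1-\kappa)R+\kappa I$. Let $K(z)=\mathbb P(G_i\le z_i\ \forall i)$ for $G\sim\mathcal N(0,\Sigma)$. Subscripts on $K$ and $J$ denote partial derivatives. We have
$$K_i=\phi(z_i)\,\mathbb P\big(G_j-\Sigma_{ij}G_i\le z_j-\Sigma_{ij}z_i\ \ \forall j\ne i\big).$$
Differentiating in $z_i$ gives $K_{ii}+z_iK_i=\sum_{j\ne i}|\Sigma_{ij}|K_{ij}$. For $i\ne j$, the derivative $K_{ij}$ is the density of $(G_i,G_j)$ times a conditional probability, so
$$0\le K_{ij}\le\frac{\phi(z_i)}{\sqrt{2\pi(1-\Sigma_{ij}^2)}}.\tag6$$
Define $J(a)=K(z)$ with $z_i=\Phi^{-1}(a_i)$. Then
$$J_{ij}=\frac{K_{ij}}{\phi(z_i)\phi(z_j)}\quad(i\ne j),\qquad J_{ii}=\frac{\sum_{j\ne i}|\Sigma_{ij}|K_{ij}}{\phi(z_i)^2}.$$
Because the correlations are nonpositive, the inequality of Slepian (1962) gives $J(a)\le\prod_ia_i$.

*The heat flow.* Let $\mathcal L$ be the Laplacian on $\Omega$. Put $u=e^{\tau\mathcal L}f$ and $\Psi(\tau)=\mathbb EJ(u(X_1),\dots,u(X_N))$. Then
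$$\Psi(0)\le\mathbb E\prod_if(X_i),\qquad\Psi(\infty)=J(1-p,\dots,1-p).$$
We have $\mathcal L=\sum_DD^2$, where $D$ ranges over the rotation fields $x_a\partial_b-x_b\partial_a$, $a<b$, of each token. The joint law of the $X_i$ is invariant under a simultaneous rotation at any one token. Differentiating this invariance twice and summing over $D$ yields
$$\Psi'=-\mathbb E\sum_{i,j}J_{ij}\sum_DDu(X_i)\,Du(X_j).$$

Set $z_i=\Phi^{-1}(u(X_i))$ and $w_{t,i}=\nabla_tu(X_i)/\phi(z_i)$. Here $\nabla_t$ is the spherical gradient in token $t$, so $w_{t,i}\perp x_{t,i}$. The Binet–Cauchy identity gives
$$\Psi'=\mathbb E\sum_t\sum_{i\ne j}K_{ij}\Big[-|\Sigma_{ij}|\,\|w_{t,i}\|^2+|R_{ij}|\langle w_{t,i},w_{t,j}\rangle+\langle x_{t,j},w_{t,i}\rangle\langle x_{t,i},w_{t,j}\rangle\Big].$$
Apply $ab\le(a^2+b^2)/2$ to the last two terms and use $K_{ij}=K_{ji}$ to obtain
$$\Psi'\le\mathbb E\sum_t\sum_{i\ne j}K_{ij}\Big[\kappa\|w_{t,i}\|^2+\langle x_{t,j},w_{t,i}\rangle^2\Big].\tag7$$

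*The error term.* Given $X_i$, the component of $x_{t,j}$ orthogonal to $x_{t,i}$ has a uniform direction. Hence
$$\mathbb E\big[\langle x_{t,j},w_{t,i}\rangle^2\mid X_i\big]=\frac{1-R_{ij}^2}{n-1}\|w_{t,i}\|^2.$$
Insert (6) into (7), condition on $X_i$, and use $1-\Sigma_{ij}^2\ge\max(\kappa,1-R_{ij}^2)$. With $\mathcal I=\phi\circ\Phi^{-1}$, this gives
$$\Psi'\le\frac{N(N-1)}{\sqrt{2\pi}}\Big(\sqrt\kappa+\frac1{n-1}\Big)\,\mathbb E\frac{\|\nabla u\|^2}{\mathcal I(u)}.$$
Since $\mathcal I''=-1/\mathcal I$, the last expectation equals $\frac d{d\tau}\mathbb E\,\mathcal I(u)$. Its integral over $\tau\ge0$ is at most $\max\mathcal I=1/\sqrt{2\pi}$, regardless of $T$. Integrating and letting $\kappa\to0$ proves the inequality.

The last claim holds because $(\sqrt n\,(U_1b_i)_1)_{i\le N}$ converges in law to $\mathcal N(0,R)$. ∎

The remaining proofs use three lemmas. Put $g=f-\mathbb Ef$ and $|k|=\sum_tk_t$. Note that $|g|\le1$ and $\mathbb Eg^2\le p(1-p)$.

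**Lemma 1 (Brascamp–Lieb inequality).** *Let $F_1,\dots,F_s\subset\mathbb R^n$ be subspaces whose orthogonal projections sum to at most $cI$, with $c\ge1$. If each bounded measurable $\psi_i$ on $SO(n)^T$ depends only on the restrictions $U_t|_{F_i}$, then $\mathbb E\prod_i|\psi_i|\le\prod_i\|\psi_i\|_{2c}$.*

*Proof.* For $T=1$, this is Barthe et al. (2011, Proposition 9), with weights $1/c$ and functions $|\psi_i|^{2c}$. For larger $T$, apply it to $U_T$ with the other rotations fixed. The resulting partial norms satisfy the hypothesis for $T-1$ tokens, so induction applies. ∎

Let $P_j$ be the Gegenbauer polynomial of $S^{n-1}$, normalized by $P_j(1)=1$. In particular, $P_1(\xi)=\xi$ and $P_2(\xi)=(n\xi^2-1)/(n-1)$.

**Lemma 2 (Spectral decay).** *Suppose that, independently across tokens, the directions of $X,X'\in\Omega$ form a uniformly rotated pair whose inner product has the law of $\xi$. Then*
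$$\mathbb Eg(X)g(X')=\sum_{k\ne0}\mu_k\|q_k\|_2^2,\qquad\mu_k=\prod_t\mathbb EP_{k_t}(\xi).$$
*If $1\le j\le\min(|k|,5)$, then $|\mu_k|\le A(\mathbb E|\xi|^j+n^{-j/2})$. If $|k|\ge2$, then also $|\mu_k|\le\mathbb E\xi^2+1/(n-1)$.*

*Proof.* The identity is the Funk–Hecke formula applied to each token. Laplace's representation (Müller, 1966) states that
$$P_j(\xi)=\mathbb E_\zeta\big(\xi+\mathrm i\sqrt{1-\xi^2}\,\zeta\big)^j,$$
where $\zeta$ is a coordinate of a uniform point of $S^{n-2}$. The modulus $Y$ of the base satisfies $Y\le1$ and $Y^2\le\xi^2+\zeta^2$. Choose integers $0\le k'_t\le k_t$ with sum $j$. By Jensen's inequality,
$$|\mu_k|\le\prod_t\mathbb EY^{k'_t}\le\mathbb EY^j.$$
Now use $\mathbb E\zeta^2=1/(n-1)$ and $\mathbb E\zeta^6\le15/(n-1)^3$. ∎

**Lemma 3 (Level inequalities).** *Let $p>0$, $L=\log(1/p)$ and $\Lambda\ge1$. Then*
$$W_1\le2p^2L,\qquad W_2\le2\Big(1+\frac2n\Big)p^2\big(L+\sqrt L\big)^2,\qquad\sum_{|k|\le4}\|q_k\|_2^2\le\Lambda^4p^{2\Lambda/(\Lambda+1)}.$$

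*Proof.* For any bounded $Y$ and $r>0$, Jensen's inequality under the density $q/p\le1/p$ gives
$$\frac{\mathbb E[qY]}p\le\frac{L+\log\mathbb Ee^{rY}}r.\tag8$$

First take $Y=\sqrt n\sum_t\langle a_t,x_t\rangle$ with $\sum_t\|a_t\|^2=1$. The even moments of $\sqrt n$ times a spherical coordinate are at most the Gaussian moments, so $\log\mathbb Ee^{rY}\le r^2/2$. Optimizing (8) gives $\mathbb E[qY]\le p\sqrt{2L}$. The supremum of the left side over such $Y$ is $\sqrt{W_1}$.

Next take $Y=n\sum_tx_t^\top Q_tx_t$, where the $Q_t$ are symmetric and traceless and $\sum_t\|Q_t\|_F^2=1$. Then $\mathbb EY^2=2n/(n+2)$. For independent standard Gaussian vectors $G_t$, the variable $Y$ is the conditional expectation of $\sum_tG_t^\top Q_tG_t$ given their directions. Let $\nu$ range over the eigenvalues of all the $Q_t$. Jensen's inequality and the chi-square estimate of Laurent and Massart (2000) give, for $0<r<1/2$,
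$$\log\mathbb Ee^{rY}\le\sum_\nu\Big(-r\nu-\frac12\log(1-2r\nu)\Big)\le\frac{r^2}{1-2r}.$$
Optimizing (8) yields $\mathbb E[qY]\le2p(L+\sqrt L)$. The supremum of the left side is $\sqrt{2nW_2/(n+2)}$, which proves the second bound.

Beckner (1992) shows that, for $0<r\le1$, multiplying degree-$j$ harmonics by $r^j$ is a contraction from $L^{1+r^2}$ to $L^2$ on the sphere. This extends to $\Omega$ by Minkowski's inequality. Hence $\sum_kr^{2|k|}\|q_k\|_2^2\le p^{2/(1+r^2)}$. Take $r^2=1/\Lambda$. ∎

**Proof of Proposition 2.** Put $\Lambda=\log(1/\varepsilon)$. Since $N\varepsilon\le3$, we may assume that $\varepsilon$ is small. Whenever $p\ge\varepsilon^3$, Lemma 3 gives
$$\sum_{|k|\le4}\|q_k\|_2^2\le e^6\Lambda^4p^2.\tag9$$
In Steps 1–3, assume $\varepsilon^3\le p\le2\Lambda/N$. Put $m_S=\mathbb E\prod_{i\in S}g(X_i)$. Since singletons have $m_S=0$,
$$-\Delta(f)=\sum_{|S|\ge2}(1-p)^{N-|S|}m_S.\tag{10}$$

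*Step 1: pairs.* Apply Lemma 2 with $\xi=R_{ij}$. The multiplier of $W_1$ is $R_{ij}$, and that of $W_2$ is $-1/n+O(\varepsilon^2)$. The other multipliers with $|k|=2$ equal $R_{ij}^2$. Those with $|k|\ge3$ are $O(\varepsilon^{3/2})$, and those with $|k|\ge5$ are $O(\varepsilon^{5/2})$. By (9),
$$m_{\{i,j\}}=R_{ij}W_1-\frac{W_2}n+O\big(\varepsilon^{3/2}\Lambda^4p^2+\varepsilon^{5/2}p\big).$$
The pairs therefore give the main term of (5), with total error $O(\varepsilon^{3/2}\Lambda^6)$.

*Step 2: sets of size $s\ge3$ with $\delta:=s\Lambda\varepsilon\le1/4$.* Let $R_S$ be the principal submatrix on $S$. The matrix $I+(R_S-I)/\delta$ has off-diagonal entries of absolute value at most $1/(s\Lambda)$. Its eigenvalues thus lie in $[1-1/\Lambda,1+1/\Lambda]$. It is the Gram matrix of unit vectors $\bar b_i$, $i\in S$, lying in an $s$-dimensional subspace.

In the complement of that subspace, choose mutually orthogonal subspaces $E_i$, $i\in S$, of dimension $m=\lfloor n/s\rfloor-1$. Since $n/s\ge1/\delta\ge4$, we have $m\ge1/(2\delta)$. Draw independent uniform unit vectors $\omega_{t,i}\in E_i$, and put
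$$b'_{t,i}=\sqrt\delta\,\bar b_i+\sqrt{1-\delta}\,\omega_{t,i}.$$
For every $t$ and every realization, these vectors have Gram matrix $R_S$. As $s<n$, the family $(U_tb'_{t,i})$ has the law of $(X_i)_{i\in S}$. The paths are now independent given the rotations, so
$$m_S=\mathbb E\prod_{i\in S}\psi_i,\qquad\psi_i=\mathbb E_\omega\,g\big((U_tb'_{t,i})_{t\le T}\big).$$
The function $\psi_i$ depends only on the restrictions to $F_i=\operatorname{span}(\bar b_i)\oplus E_i$. These subspaces satisfy Lemma 1 with $c=1+1/\Lambda$.

To bound $\|\psi_i\|_2^2$, apply Lemma 2 with $\xi=\delta+(1-\delta)\langle\omega,\omega'\rangle$, where $\omega,\omega'$ are independent uniform unit vectors in $E_i$. We have $\mathbb E\xi=\delta$, $\mathbb E\xi^6\le A\delta^3$ and $1/n\le\delta$. Thus $|\mu_k|\le A\delta$ for all $k\ne0$, and $|\mu_k|\le A\delta^2$ for $|k|\ge5$. By (9),
$$\|\psi_i\|_2\le B:=A\big(\sqrt\delta\,\Lambda^2p+\delta\sqrt p\big),$$
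where we take $A\ge1$, so that $B\ge\varepsilon^{5/2}$. Since $|\psi_i|\le1$,
$$\|\psi_i\|_{2c}\le B^{1/c}=B\cdot B^{-1/(\Lambda+1)}\le e^{5/2}B.$$
Lemma 1, together with $Np\le2\Lambda$ and $N\varepsilon\le3$, gives
$$\sum_{|S|=s}|m_S|\le\Big(\frac{ANB}s\Big)^s\le\big(A\sqrt\varepsilon\,\Lambda^{7/2}\big)^s.$$
The sum over $s\ge3$ is $O(\varepsilon^{3/2}\Lambda^{11})$.

*Step 3: sets of size $s>1/(4\Lambda\varepsilon)$.* By (4), $\sum_ib_ib_i^\top\preceq2I$. Lemma 1 with $F_i=\operatorname{span}(b_i)$ gives $|m_S|\le\|g\|_4^s\le p^{s/4}$. In this range, $N/s\le12\Lambda$ and $p\le2\Lambda/s\le8\varepsilon\Lambda^2$. Hence
$$\sum_{|S|=s}|m_S|\le\big(A\varepsilon^{1/4}\Lambda^{3/2}\big)^s.$$
All such $s$ are at least $6$ when $\varepsilon$ is small, so their total is $O(\varepsilon^{3/2}\Lambda^9)$.

*Step 4: other values of $p$.* If $p<\varepsilon^3$, then $|\Delta(f)|\le Np\le3\varepsilon^2$. The main term is at most $N^2\varepsilon p\le9\varepsilon^2$ in absolute value.

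If $\lambda=Np\ge2\Lambda$, then (9) bounds the main term by $A\varepsilon\Lambda^4\lambda^2e^{-\lambda}\le A\varepsilon^3\Lambda^6$. Also $(1-p)^N\le\varepsilon^2$. The decoder $\tilde f=1-(2\Lambda/\lambda)q$ dominates $f$ and has success rate $2\Lambda/N$. Steps 1–3 and the two estimates just given apply to it, so
$$0\le\mathbb E\prod_if(X_i)\le\mathbb E\prod_i\tilde f(X_i)=O(\varepsilon^{3/2}\Lambda^{11}).$$
This proves (5) in all cases. ∎

**Proof of Theorem 2.** Since $\varepsilon\le3/N$ and $\varepsilon\le2M$ for $N\ge3$, the remainder in (5) is $o(M)$. Put $\lambda=Np$; the case $p=0$ is trivial. By Lemma 3, the absolute value of the main term is at most
$$(1+o(1))\,\lambda^2e^{-\lambda(1-2/N)}\Big(\frac{\beta L}N+\frac{(L+\sqrt L)^2}n\Big).$$
If $\lambda\ge1/\log N$, then $L\le(1+o(1))\log N$, and the upper bound follows from $\max_\lambda\lambda^2e^{-\lambda}=4e^{-2}$. If $\lambda<1/\log N$, use the fact that $p^2L$ and $p^2(L+\sqrt L)^2$ increase with $p$ near zero. The expression is then $O(M/\log^2N)$.

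For sharpness, let $Y$ be $\sqrt n$ times the first coordinate of the first direction. Take $q=\mathbf 1\{Y>z\}$ with $p=2/N$. The density of $Y$ is $c_n(1-y^2/n)^{(n-3)/2}$, where $c_n\to(2\pi)^{-1/2}$. For $y^2\le3\log N$ and $n\ge N$, this is at least $c_ne^{-(1+o(1))y^2/2}$. For fixed $\gamma\in(0,1)$, integration over a unit interval gives
$$\mathbb P\big(Y>\sqrt{2\gamma\log N}\big)\ge N^{-\gamma-o(1)}>2/N.$$
Hence $z\ge\sqrt{(2-o(1))\log N}$.

The functions $Y$ and $Y^2-1$ are harmonics of degrees one and two, with squared norms $1$ and at most $2$. Therefore $W_1\ge p^2z^2$ and $W_2\ge p^2(z^2-1)^2/2$. With $\bar R=-\beta/(N-1)$, the main term of (5) is at least
$$(2e^{-2}-o(1))\Big(\frac{2\beta\log N}N+\frac{2\log^2N}n\Big)=(4e^{-2}-o(1))M.\qquad∎$$

**Proof of Proposition 3.** For $|S|=s\ge2$, choose mutually orthogonal subspaces $E_i$ of dimension $m=\lfloor n/s\rfloor\ge(n-N)/s$. Repeat the resampling of Step 2 with $b'_{t,i}=\omega_{t,i}$ and $F_i=E_i$. Lemma 1 now holds with $c=1$. In Lemma 2, we have $\mathbb E\xi=0$ and $\mathbb E\xi^2=1/m$, so
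$$\|\psi_i\|_2^2\le\Big(\frac1m+\frac1{n-1}\Big)p(1-p)\le\frac{3s}{2(n-N)}\,p(1-p).$$
Stirling's bound gives $\binom Ns\le(eN/s)^s/\sqrt{4\pi}$. Maximizing over $p$, and using $(1-x)^{(1-x)/x}\le1/2$ for $0<x\le1/2$, gives $p^{s/2}(1-p)^{N-s/2}\le(s/4N)^{s/2}$.

Put $r=3e^2N/(8(n-N))$, so that $r\le2.8N/n\le0.028$. By (10),
$$|\Delta(f)|\le\frac1{\sqrt{4\pi}}\sum_{s\ge2}r^{s/2}=\frac r{\sqrt{4\pi}\,(1-\sqrt r)}\le\frac Nn.\qquad∎$$

**Proof of Theorem 3.** Fix $y$. Its prefixes determine activations $h_1,\dots,h_T$. Identify each $h_t^\perp$ with $\mathbb R^{d-1}$, and let $v_t(x_t)$ be the vector (3). If $\pi$ denotes the next-token law, define
$$f_y(x_1,\dots,x_T)=\prod_{t=1}^T\pi\big(y_t\mid y_{<t},v_1(x_1),\dots,v_t(x_t)\big).$$
Whenever all paths have produced $y_{<t}$, the activation matrix is $h_t\mathbf 1^\top$ and the rotation is fresh. The chain rule therefore gives
$$\mathbb P(\text{all paths output }y)=\mathbb E\prod_if_y(X_i),\qquad a_y=\mathbb Ef_y.$$
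Part (i) is Theorem 1 applied to $f_y$, with $n=d-1$.

For (ii), apply Theorem 2 to a most likely string $y^\star$, noting that $\beta=(1+o(1))\sin^2\theta$. Every other string has $a_y\le1/2$. By Lemma 1 with $c=2$, both $\mathbb E\prod_if_y(X_i)$ and $a_y^N$ lie in $[0,a_y^{N/4}]$. For $N\ge4$, the other strings thus contribute at most
$$\sum_{y\ne y^\star}a_y^{N/4}\le2^{1-N/4}.$$
This is $o(M)$ because $\sin^2\theta\ge1/2$.

For sharpness, take $T=1$ and a unit vector $b\perp h$. Let the model emit one token when $\langle b,h+v\rangle$ exceeds a threshold of probability $2/N$, and the other token otherwise. Then $f_{y^\star}$ is the extremal decoder of Theorem 2. ∎
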